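# Deep aggregation trees

Claude

*Autonomous unpublished manuscript*

### A central limit theorem and the space of copula-stable distributions

**Abstract.** Copula-based hierarchical risk aggregation adds up risks in small groups and imposes a copula at every step. We consider a symmetric tree with one non-degenerate marginal and one $d$-dimensional copula $C$, and determine the limit distribution of the total aggregate as the depth grows.

We assume that $C$ is positively dependent in a quantitative sense, has no lower tail dependence, and has an upper tail which is either asymptotically independent or dependent in a regular way. This covers the Frank, Gumbel, Joe and survival Clayton copulas with positive dependence, in every dimension. Under moment conditions on the marginal, the standardised total converges to a distribution $G_C$ which depends on $C$ alone. Asymptotically, each level multiplies the scale by a factor $\lambda_C\in(\sqrt d,d)$.

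Without tail dependence $G_C$ has all moments, but it is not normal if the copula density is bounded. With upper tail dependence $G_C$ has a power tail, even if the risks are bounded. In this case, among distributions with finite mean and square integrable negative part, we find all those whose shape is preserved by an aggregation step, and the limit for every marginal with a power tail. A separate argument shows that a Student copula with more than two degrees of freedom and non-negative correlations produces a Student limit from every symmetric marginal of finite variance.

## 1 Introduction

What does a deep aggregation tree compute? An insurer who follows Arbenz et al. [2] ties a few risks together by a copula, adds them up, and treats the sum as a single risk on the next level. One such step is easy to understand, but the outcome of many steps is not. For independent risks the central limit theorem says that the marginals are eventually forgotten. We ask what takes its place when the risks are tied by a copula.

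**Example 1.1.** Take $2^\ell$ policies, each of which causes a claim of 0 or 1 with equal probability. Join them in pairs by a bivariate copula $C$, join the pair sums in pairs by the same copula, and continue up to the root. Under the independence copula the total is asymptotically normal. We will see that under a survival Clayton copula the standardised total converges to a distribution with a power tail, and that lognormal claims lead to exactly the same limit. Under a Student copula with four degrees of freedom and non-negative correlation, the limit is a Student distribution with four degrees of freedom.

Several authors have studied such trees. Bruneton [5] solved the case of normal marginals and an equicorrelated Gaussian copula, in which every node is normal, and treated lognormal marginals with Gaussian and Clayton copulas numerically. Derendinger [7, Section 5.2.2], whose thesis is our starting point, computed the correlations in the symmetric binary tree under the assumption that the same linear correlation appears at every node; see also Côté & Genest [6]. Recently, Tibiletti et al. [14, Section 7] argued that survival Clayton trees of growing depth amplify extreme losses. They point out that their discussion is qualitative and does not aim at a limit theorem. We know of no limit theorem for the total outside the independent and the exactly solvable cases.

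This paper answers two questions for the copulas described in the abstract. The first is whether a deep tree forgets its marginals. Under moment conditions it does, and each copula has its own limit distribution and its own rate of diversification. The second is which limits occur. For the tail dependent copulas we obtain a one-parameter family, which plays the role of the stable laws. All its members have power tails, including the one that attracts bounded risks.

The proofs rest on the observation that an aggregation step acts on the expected shortfall curve as the dynamic programming operator of a controlled martingale. The resulting monotonicity is of the kind studied by Müller & Scarsini [13]. Iterates of such operators are well understood on compact state spaces (see e.g. [1]), but tail dependence destroys the compactness, and our argument uses no spectral gap. Its linear models are Kesten's ratio limit theorem [10] and the quasi-stationary distributions of Brownian motion with drift [12]. The quantity estimated in Step 1 of Section 4 is modelled on Hamilton's logarithmic estimate for the heat equation [9].

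**Organisation of the paper.** Section 2 defines the model and states the results. Section 3 introduces the aggregation operator, and Section 4 proves a general convergence criterion. The space of copula-stable distributions is determined in Section 5. Section 6 treats Gaussian and Student copulas, and Section 7 concludes. The Appendix verifies our assumptions for the standard copula families.

## 2 Hierarchical risk aggregation

### 2.1 The aggregation tree model

Let $d\ge2$, let $U=(U_1,\dots,U_d)$ be distributed according to a copula $C$, and put $V_i=1-U_i$. Small values of $V_i$ thus correspond to large losses. For a distribution function $F$ we write $Q_F(v)=F^{-1}(1-v)$.

Consider the tree of depth $\ell$ in which every branching node has $d$ children and carries the copula $C$, and every leaf has the distribution $F$. We assume throughout that $F$ is non-degenerate with finite mean. The total aggregate $S_\ell$ has the same distribution $F_\ell$ for all mildly tree dependent vectors, that is, for all joint distributions compatible with the model [7, Section 2.3]. It is given by
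$$F_0=F,\qquad F_{\ell+1}=\text{distribution of }\ Q_{F_\ell}(V_1)+\dots+Q_{F_\ell}(V_d).$$
In particular, no conditional independence assumption is needed. We standardise by
$$s_\ell=\mathbb E\,|S_\ell-\operatorname{median}S_\ell|,\qquad Z_\ell=\frac{S_\ell-\mathbb ES_\ell}{s_\ell}.$$
All convergence of distributions is meant in the Wasserstein-1 distance, i.e. as $L^1$ convergence of quantile functions. It implies weak convergence and convergence of the expected shortfall at every level.

**Definition 2.1.** A non-degenerate distribution $G$ with mean zero is *$C$-stable with factor $\lambda>0$* if $\sum_iQ_G(V_i)$ has the distribution of $\lambda X$, where $X\sim G$. It is *standard* if $\mathbb E|X-\operatorname{median}X|=1$.

We say that $X$ has *tail index* $\alpha$ if $\mathbb P[X>x]=x^{-\alpha+o(1)}$ as $x\to\infty$.

### 2.2 Copulas

A Borel set $B$ in a cube is *decreasing* if $v'\le v\in B$ implies $v'\in B$. We write $V_{-i}$ for $V$ without its $i$-th component, and make two assumptions.

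**(P) Positive dependence.** The copula has an almost everywhere positive density. There are versions of the conditional distributions and a continuous, strictly increasing function $k:(0,1)\to\mathbb R$ with the following property. For every $i$ and every decreasing set $B$, the function $\pi(t)=\mathbb P[V_{-i}\in B\mid V_i=t]$ satisfies
$$\pi(b)\,(1-\pi(a))\le e^{k(a)-k(b)}\,\pi(a)\,(1-\pi(b)),\qquad 0<a<b<1. \tag{2.1}$$

**(L) No lower tail dependence.** For $i\ne j$, $\mathbb P[U_i\le t,\,U_j\le t]=o(t)$ as $t\to0$.

Inequality (2.1) says that the log-odds of $\pi$ decrease at least as fast as $-k$. It is a quantitative form of positive dependence through stochastic ordering [4]. Assumption (P) is preserved when $U$ and $V$ are exchanged.

**Definition 2.2.** Let $C$ satisfy (P) and (L). It is *of type I* if $\mathbb P[V_i\le t,V_j\le t]=o(t)$ for $i\neq j$. It is *of type II* if

- $\mathbb P[\max_iV_i\le t]/t$ has a limit in $(0,1)$ as $t\to0$;
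- one can take $k(t)=\kappa\log t$ near $0$, for some $\kappa>0$;
- for every $\alpha>1$ the following limit exists:
$$q(\alpha)=\lim_{y\to\infty}y^\alpha\,\mathbb P\Big[\sum_iV_i^{-1/\alpha}>y\Big].$$

The number $q(\alpha)$ is the familiar tail constant for one aggregation step of Pareto risks [3].

The Appendix shows the following in every dimension. Frank and Ali–Mikhail–Haq copulas with positive parameter, and non-singular Gaussian copulas with positive correlations, are of type I. Survival Clayton copulas with parameter $\vartheta>0$, and Gumbel and Joe copulas with parameter $\vartheta>1$, are of type II. The Clayton copula itself is covered by changing the sign of all risks.

### 2.3 Convergence results

**Theorem 2.3.** *Let $C$ be of type I. There are a number $\lambda_C\in(\sqrt d,d)$ and a standard $C$-stable distribution $G_C$ with factor $\lambda_C$ such that, for every $F$ with finite variance,*
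$$Z_\ell\to G_C\qquad\text{and}\qquad \lim_{\ell\to\infty}\lambda_C^{-\ell}s_\ell\ \text{ exists in }(0,\infty).$$
*All moments of $G_C$ are finite. If $C$ has a bounded density, then $G_C$ is not normal.*

**Theorem 2.4.** *Let $C$ be of type II. There is a number $\lambda_C\in(\sqrt d,d)$ for which the equation $q(\alpha)=\lambda_C^\alpha$ has one or two solutions $\alpha_C\le\alpha_C^*$ in $(1,\infty)$. There are standard $C$-stable distributions $G_C$, with factor $\lambda_C$, and $G_{C,\alpha}$ for $1<\alpha<\alpha_C$, with factor $q(\alpha)^{1/\alpha}$. They have the following properties, where $X\sim F$ is assumed to satisfy $\mathbb E[X_-^2]<\infty$.*

1. *If $\mathbb E[X_+^a]<\infty$ for all $0<a<\alpha_C$, then $Z_\ell\to G_C$ and $s_{\ell+1}/s_\ell\to\lambda_C$.*
2. *If $X$ has tail index $\alpha\in(1,\alpha_C)$, then $Z_\ell\to G_{C,\alpha}$ and $s_{\ell+1}/s_\ell\to q(\alpha)^{1/\alpha}$.*
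3. *$G_C$ has tail index $\alpha_C^*$, and $G_{C,\alpha}$ has tail index $\alpha$. Their negative parts have all moments.*
4. *There is no other standard $C$-stable distribution with square integrable negative part.*

Unlike the classical theorem on stable limits, part 2 does not require a regularly varying tail.

Student copulas are dependent in both tails and are not covered by Definition 2.2. For them and for Gaussian copulas the limit is explicit.

**Theorem 2.5.** *Let $R$ be a positive definite correlation matrix with non-negative entries, and put $\lambda=(\sum_{i,j}R_{ij})^{1/2}$. Let $C$ be the copula of a centred vector $Y$ with dispersion matrix $R$, which is either normal or Student with $\nu>2$ degrees of freedom. Let $F$ have finite variance. In the Student case assume either that $F$ is symmetric, or that $\nu>4$ and $R_{ij}\ge1/(\nu-2)$ for all $i,j$. Then there is a $\sigma>0$ such that*
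$$\lambda^{-\ell}(S_\ell-\mathbb ES_\ell)\to\sigma Y_1 .$$

## 3 The aggregation operator

In Sections 3 to 5 the copula is of type I or II. The letters $c$ and $K$ denote positive constants which may change from line to line.

### 3.1 Definition of the operator

For $X\sim F$ put
$$L_F(p)=\int_0^p\big(Q_F(v)-\mathbb EX\big)\,dv,\qquad 0\le p\le1 .$$
Thus $L_F(p)/p$ is the expected shortfall at level $1-p$ minus the mean, and $2L_F(\tfrac12)=\mathbb E|X-\operatorname{median}X|$.

Let $\mathcal K$ be the cone of continuous concave functions $f:[0,1]\to[0,\infty)$, and let $\mathcal K_0$ consist of those which vanish at $0$ and $1$. The map $F\mapsto L_F$ is a bijection from the centred distributions onto $\mathcal K_0$. Uniform convergence in $\mathcal K_0$ implies convergence of the distributions. Indeed, the derivatives converge almost everywhere and $\int|f'|=2\max f$, so Scheffé's lemma applies.

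Put $\Lambda(p)=\min(p,1-p)$. For non-zero $f\in\mathcal K$, the function $f(p)/p$ is non-increasing and $f(p)/(1-p)$ is non-decreasing. Hence
$$2f(\tfrac12)\Lambda\le f\le2f(\tfrac12),\qquad|\log f(p)-\log f(p')|\le|\operatorname{logit}p-\operatorname{logit}p'|, \tag{3.1}$$
where $\operatorname{logit}p=\log(p/(1-p))$.

Let $D\subset(0,1)^d$ be decreasing with $\mathbb P[V\in D]=p\in(0,1)$. By (P), the function $t\mapsto\mathbb P[V\in D\mid V_i=t]$ is non-increasing. Its right-continuous version is therefore $\mathbb P[\xi_i>t]$ for a random variable $\xi_i\in[0,1]$, and $\mathbb E\xi_i=p$. Let $\mu_D$ be the average of the distributions of $\xi_1,\dots,\xi_d$, and let $\mathcal M_p$ be the set of all these measures. For $f\in\mathcal K$ define
$$Tf(p)=\sup_{\mu\in\mathcal M_p}\int f\,d\mu,\qquad 0<p<1,$$
and put $Tf=f$ at $0$ and $1$.

**Proposition 3.1.** *We have $L_{F_1}=d\cdot TL_F$. The supremum defining $Tf(p)$ is attained. The operator $T$ maps $\mathcal K$ into $\mathcal K$. It is monotone, positively homogeneous, subadditive and 1-Lipschitz in the supremum norm, and $f/d\le Tf\le f$.*

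*Proof.* Let $\Sigma(v)=\sum_iQ_F(v_i)$. Then $L_{F_1}(p)$ is the maximum of $\mathbb E[(\Sigma(V)-d\,\mathbb EX)1_D(V)]$ over all Borel sets $D$ of probability $p$. The maximum is attained at a set of the form $\{\Sigma>t\}\cup\{\Sigma=t,\ v_1\le b\}$, which is decreasing. For every decreasing $D$,
$$\mathbb E[(Q_F(V_i)-\mathbb EX)1_D(V)]=\int_0^1L_F'(t)\,\mathbb P[\xi_i>t]\,dt=\mathbb EL_F(\xi_i).$$
This proves the first claim.

Each $f\in\mathcal K$ is some $L_F$ plus an affine function, and each $\mu\in\mathcal M_p$ has mean $p$. Hence the supremum is attained and $Tf\in\mathcal K$. Jensen's inequality gives $Tf\le f$. The set $D=\{v_1\le p\}$ has $\xi_1=p$, which gives $Tf\ge f/d$. The remaining properties hold for any supremum of averages. $\square$

From now on we write $L_\ell=T^\ell L_F$. Then $s_\ell=2d^\ell L_\ell(\tfrac12)$, and $Z_\ell$ corresponds to the function $L_\ell/(2L_\ell(\tfrac12))$.

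### 3.2 Properties of the operator

**Auxiliary result 1.** *For $0<a<b<1$,*
$$\mathbb P[a<\xi_i\le b]\ \ge\ \big(1-e^{k(a)-k(b)}\big)\,\mathbb P[\xi_i>a]\,\mathbb P[\xi_i\le b]. \tag{3.2}$$
*At most one of $\xi_1,\dots,\xi_d$ is constant. The support of each of the others, and hence of every $\mu\in\mathcal M_p$, contains a neighbourhood of $p$.*

*Proof.* Let $G(t)=\mathbb P[V\in D\mid V_i=t]$. Apply (2.1) to the section of $D$ at $v_i=b$, for which $\pi(b)=G(b)$ and $\pi(a)\le G(a)$. We obtain
$$G(b)(1-G(a))\le e^{k(a)-k(b)}G(a)(1-G(b)).$$
Since $G(a)-G(b)=G(a)(1-G(b))-G(b)(1-G(a))$, taking right limits gives (3.2).

If $\xi_i$ is constant, then $D=\{v_i\le p\}$ up to a null set. As the density is positive, this happens for at most one $i$. For the other indices the right side of (3.2) is positive whenever $a<b$ are close to $p$. $\square$

For type II we fix $\tau\in(0,1)$ such that $\mathbb P[\max_iV_i\le t]>\tau t$ for all $t\in(0,1]$.

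**Auxiliary result 2.** *Let $C$ be of type II. The family of all variables $\xi_i/p$ is uniformly integrable. For $f\in\mathcal K$,*
$$Tf(p)\ge(1-p)f(p/d),\qquad\text{and}\qquad Tf(p)\ge\tau f(p/\tau)\quad\text{if }p\le\tau. \tag{3.3}$$

*Proof.* A decreasing set of probability $p$ lies in $\bigcup_j\{v_j\le p/\tau\}$, since otherwise it would contain $(0,p/\tau]^d$. For $A>2/\tau^2$ we therefore have
$$\mathbb E(\xi_i-Ap)_+=\mathbb P[V\in D,\,V_i>Ap]\le\sum_{j\ne i}\mathbb P[V_j\le p/\tau,\,V_i>Ap].$$
Let $k=\kappa\log$ on $(0,t_0]$, and suppose $u=Ap\le t_0$. The non-increasing function $\pi(t)=\mathbb P[V_i\le u\mid V_j=t]$ satisfies $\int_0^u\pi>\tau u$. Hence $\pi(b)\ge\tau/2$ for $b=\tau u/2$. By (2.1),
$$1-\pi(t)\le\frac2\tau\Big(\frac2{\tau^2A}\Big)^\kappa\qquad\text{for }t\le p/\tau .$$
So $\mathbb E(\xi_i/p-A)_+\le KA^{-\kappa}$. If instead $Ap>t_0$, then $\xi_i/p\le A/t_0$. This proves uniform integrability.

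For (3.3), first take $D=\{\min_iv_i\le t\}$ of probability $p$. Then $\xi_i\ge t\ge p/d$, so that $f(\xi_i)\ge(1-\xi_i)f(p/d)$. Next take $D=\{\max_iv_i\le t\}$ of probability $p$. Then $\xi_i\le t\le p/\tau$, so that $f(\xi_i)\ge(\tau\xi_i/p)f(p/\tau)$. Taking expectations gives both inequalities. $\square$

By a *core* we mean a compact interval $J\subset(0,1)$ for type I, and an interval $J=(0,p_1]$ with $p_1<1$ for type II. Given $\delta>0$, define $p^\pm$ by $\operatorname{logit}p^\pm=\operatorname{logit}p\pm\delta$.

**Auxiliary result 3.** *For every core $J$ and every $\delta>0$ there is a $c_0>0$ such that, for all $p\in J$ and all decreasing sets $D$ of probability $p$,*
$$1-e^{k(p^-)-k(p)}\ge c_0,\qquad\mathbb P[\xi_i>p^-]\ge c_0,\qquad\mu_D\big((p^-,p^+]\big)\ge c_0 .$$

*Proof.* On $J$ the ratios $p^-/p$ and $p/p^+$ are at most $1-2\varepsilon$ for some $\varepsilon>0$. The first bound follows from the assumptions on $k$.

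The variables $\xi_i/p$, $p\in J$, are bounded for type I and uniformly integrable for type II. For a suitable constant $A$ we thus have
$$1-\varepsilon\le\mathbb E\min(\xi_i/p,A)\le1-2\varepsilon+A\,\mathbb P[\xi_i>p^-],$$
which gives the second bound. Markov's inequality yields $\mathbb P[\xi_i\le p^+]\ge2\varepsilon$, and the third bound follows from (3.2). $\square$

In what follows, exponents $\theta\in(0,1)$ and $\alpha\in(1,\infty)$ are related by $\theta=1-1/\alpha$.

**Auxiliary result 4.** *Let $w_\theta(p)=p^\theta$ and $\bar w_\theta(p)=(1-p)^\theta$. For type II,*
$$g(\theta):=\lim_{p\to0}\frac{Tw_\theta(p)}{p^\theta}=\frac{q(\alpha)^{1/\alpha}}d .$$
*For type I, $\limsup_{p\to0}Tw_\theta/w_\theta\le d^{-\theta}$. For both types, $\limsup_{p\to1}T\bar w_\theta/\bar w_\theta\le d^{-\theta}$.*

*Proof.* We have $w_\theta(p)-p=L_F(p)$ for the Pareto distribution with $Q_F(v)=\theta v^{-1/\alpha}$. By Proposition 3.1, $Tw_\theta(p)=d^{-1}\int_0^pQ_{F_1}$. For type II we have $Q_{F_1}(v)\sim q(\alpha)^{1/\alpha}Q_F(v)$ as $v\to0$, and the formula follows.

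If a sum of $d$ positive terms exceeds $y$, then one term exceeds $(1-\varepsilon)y$ or two terms exceed $\varepsilon y/d$. For type I the upper limit in the definition of $q(\alpha)$ is therefore at most $d$. This gives the bound $d^{1/\alpha-1}=d^{-\theta}$.

Replacing $V$ by $1-V$, and $D$ by its reflected complement, replaces $\xi_i$ by $1-\xi_i$. So the last claim follows from (L) in the same way. $\square$

**Auxiliary result 5.** *Let $a_m=2T^m\Lambda(\tfrac12)$. Then*
$$T^mf(\tfrac12)\ge a_m\,f(\tfrac12)\qquad\text{for all }f\in\mathcal K, \tag{3.4}$$
*and $\gamma_C=\lim_ma_m^{1/m}$ exists and lies in $(1/d,1)$.*

*Proof.* Inequality (3.4) follows from (3.1). It gives $a_{m+n}\ge a_ma_n$, so the limit exists and equals $\sup_ma_m^{1/m}$. For $D=\{v_1\le\frac12\}$ we have $\xi_1=\frac12$, and $\mathbb E\Lambda(\xi_2)>0$ by Auxiliary result 1. Hence $\gamma_C\ge a_1>1/d$.

Next, $\mathbb E|\xi_i-p|$ is the probability of the symmetric difference of $\{V\in D\}$ and $\{V_i\le p\}$. Therefore
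$$\sum_i\mathbb E|\xi_i-p|\ge\mathbb P[V_1\le p<\max_iV_i]\ge c\,\Lambda(p).$$
The last step uses the tail assumptions near $0$ and $1$, and the positive density in between.

Let $f(p)=\sqrt p+\sqrt{1-p}-1$. For $p\le\frac12$ and $\mu\in\mathcal M_p$, the inequalities of Jensen and Cauchy–Schwarz give
$$f(p)-\int f\,d\mu\ \ge\ \frac1{2\sqrt p}\int(\sqrt x-\sqrt p)^2\,\mu(dx)\ \ge\ \frac{\big(\int|x-p|\,\mu(dx)\big)^2}{8p^{3/2}}\ \ge\ c\sqrt p\ \ge\ cf(p).$$
The case $p\ge\frac12$ is symmetric. Thus $Tf\le(1-c)f$, and (3.4) gives $\gamma_C\le1-c$. $\square$

**Definition 3.2.** Put $W_\theta=\Lambda^\theta$ for type I and $W_\theta=\bar w_\theta$ for type II. An exponent $\theta\in(0,1)$ is *admissible* if $d^{-\theta}<\gamma_C$. A non-zero $f\in\mathcal K_0$ is *admissible* if $f\le KW_\theta$ for some $K$ and some admissible $\theta$.

All exponents close to 1 are admissible. By Auxiliary result 4, for every admissible $\theta$ there are $\beta<\gamma_C$ and a core $J$ such that $W=W_\theta$ satisfies
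$$TW\le\beta W\quad\text{on }(0,1)\setminus J,\qquad\inf_JW>0. \tag{3.5}$$

**Auxiliary result 6.** *Let $W\in\mathcal K$ satisfy (3.5) for some set $J$ and some $\beta<\gamma_C$. If $L_0\le KW$, then $L_\ell\le K'L_\ell(\tfrac12)W$ for all $\ell$, with $K'$ independent of $\ell$.*

*Proof.* Put $b_\ell=\sup L_\ell/W$. By (3.5) and (3.1), $b_{\ell+1}\le\max\{\beta b_\ell,\,KL_{\ell+1}(\tfrac12)\}$. Hence $b_\ell\le K\max_{j\le\ell}\beta^{\ell-j}L_j(\tfrac12)$. By (3.4), $L_j(\tfrac12)\le L_\ell(\tfrac12)/a_{\ell-j}$. It remains to note that $\beta^m/a_m$ is bounded. $\square$

## 4 Convergence towards a copula-stable distribution

The next theorem is the centre of the paper. It reduces the convergence of the whole distribution to the existence of an exponential growth rate.

**Theorem 4.1.** *Let $L_0$ be admissible, and suppose that $L_\ell(\tfrac12)^{1/\ell}\to\gamma<1$. Then:*

1. *$L_{\ell+1}(p)/L_\ell(p)\to\gamma$ for every $p\in(0,1)$.*
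2. *The equation $TL=\gamma L$ has exactly one admissible solution with $L(\tfrac12)=\tfrac12$.*
3. *$L_\ell/(2L_\ell(\tfrac12))$ converges uniformly to this solution.*

*Proof.* Choose $W=W_\theta$, $\beta$ and $J$ as in (3.5), with $L_0\le KW$. By (3.4) we have $\gamma\ge\gamma_C>\beta$.

**Step 1. The ratio limit.** Put $u_\ell=\gamma^{-\ell}L_\ell$, so that $Tu_\ell=\gamma u_{\ell+1}$. Fix $\delta>0$, and take $c_0$ from Auxiliary result 3. Let $\chi(x)=x-1-\log x\ge0$ and
$$c_1=c_0e^{-\delta}\min\{\chi(e^\delta),\chi(e^{-\delta})\}.$$
Choose $\omega\in(0,1)$ with $\gamma^{-\omega}<1+c_1/2$. For $\varepsilon>0$ define
$$\Gamma=\sum_{\ell\ge0}e^{-\varepsilon\ell}u_\ell,\qquad H=\Gamma^{1-\omega}W^\omega .$$
The series converges uniformly, and $T\Gamma\le\gamma e^\varepsilon\Gamma$. For $\mu\in\mathcal M_p$, Hölder's inequality gives
$$\int H\,d\mu\le\gamma\,\sigma(p)H(p),\qquad\text{where }\ \sigma=e^\varepsilon\Big(\frac{TW}{\gamma W}\Big)^\omega .$$
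By (3.5) and $TW\le W$, there is a $c_2\in(0,c_1/2]$ such that, for all small $\varepsilon$,
$$\sigma\le1+c_1/2\ \text{ on }J,\qquad\sigma\le1-c_2\ \text{ off }J. \tag{4.1}$$
It is essential that $c_2$ does not depend on $\varepsilon$.

Fix a large $n$. For $\ell\le n$ we have $u_\ell\le e^{\varepsilon n}\Gamma$. By Auxiliary result 6 we also have $u_\ell\le Ke^{\varepsilon n}\Gamma(\tfrac12)W$. Hence $u_\ell\le BH$, where $B=K_\varepsilon e^{\varepsilon n}$ and $K_\varepsilon$ does not depend on $n$.

Fix one of the two signs $\pm$. For $1\le\ell\le n$ define on $(0,1)$
$$f_\ell=\frac{u_{\ell\pm1}}{u_\ell},\qquad h_\ell=\frac{BH}{u_\ell}\ge1,\qquad\Phi_\ell=\log f_\ell+\eta\log h_\ell,\qquad\text{where }\ \eta=\frac{\log d}{c_2(n-1)}\le1 .$$
Let $m_\ell=\inf\Phi_\ell$. Since $f/d\le Tf\le f$ and $1/d<\gamma<1$, we have $m_1\ge-\log d$.

**Claim.** *For $1\le\ell<n$, $\ m_{\ell+1}\ge\min\{-6\delta,\ m_\ell+c_2\eta\}$.*

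Fix $p$, and let $\mu\in\mathcal M_p$ attain $Tu_\ell(p)$. Then
$$\Pi(dz)=\frac{u_\ell(z)\,\mu(dz)}{\gamma u_{\ell+1}(p)}$$
is a probability measure on $(0,1)$. Put $x(z)=f_\ell(z)/f_{\ell+1}(p)$ and $y(z)=h_\ell(z)/h_{\ell+1}(p)$. Since $\int u_{\ell\pm1}\,d\mu\le\gamma u_{\ell+1\pm1}(p)$, we have $\int x\,d\Pi\le1$. Likewise $\int y\,d\Pi\le\sigma(p)$.

For every $z$ we have $m_\ell-\Phi_{\ell+1}(p)\le\log x(z)+\eta\log y(z)$. Integration gives
$$m_\ell-\Phi_{\ell+1}(p)\le\eta\,(\sigma(p)-1)-\eta\int\big(\chi(x)+\chi(y)\big)\,d\Pi. \tag{4.2}$$
We distinguish three cases.

*Case 1: $p\notin J$.* By (4.1), the right side of (4.2) is at most $-c_2\eta$.

*Case 2: $p\in J$, and $|\log x(p)|\ge3\delta$ or $|\log y(p)|\ge3\delta$.* By (3.1), both $\log x$ and $\log y$ are 2-Lipschitz in $\operatorname{logit}z$. So one of them has modulus at least $\delta$ on all of $(p^-,p^+]$. On this interval $u_\ell(z)\ge e^{-\delta}u_\ell(p)\ge e^{-\delta}\gamma u_{\ell+1}(p)$, so its $\Pi$-mass is at least $c_0e^{-\delta}$. The integral in (4.2) is therefore at least $c_1$, and the right side is again at most $-c_2\eta$.

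*Case 3: $|\log x(p)|<3\delta$ and $|\log y(p)|<3\delta$.* Note that $y(p)=u_{\ell+1}(p)/u_\ell(p)$. Hence $f_{\ell+1}(p)$ equals $1/y(p)$ for the minus sign and $y(p)/x(p)$ for the plus sign. As $h_{\ell+1}\ge1$, we get $\Phi_{\ell+1}(p)\ge-6\delta$.

This proves the Claim.

By the choice of $\eta$, the Claim implies $m_n\ge-6\delta$. For fixed $p$, our hypothesis and (3.1) give $\log h_n(p)=\varepsilon n+o(n)$. Consequently
$$\liminf_{n\to\infty}\,\log\frac{u_{n\pm1}(p)}{u_n(p)}\ge-6\delta-\frac{\varepsilon\log d}{c_2}.$$
Let first $\varepsilon\to0$ and then $\delta\to0$. The two signs together prove assertion 1.

**Step 2. Limit points are solutions.** The concave functions $\hat L_\ell=L_\ell/(2L_\ell(\tfrac12))$ satisfy $\Lambda\le\hat L_\ell\le\min(1,KW)$. Every subsequence therefore has a further subsequence which converges locally uniformly on $(0,1)$ to a concave function $L\le KW$. By Step 1, $T\hat L_\ell\to\gamma L$ pointwise along it.

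The bound by $W$ gives $L(1-)=0$, and for type I also $L(0+)=0$. For type II, (3.3) gives $\gamma L(p)\ge(1-p)L(p/d)$. Since $\gamma<1$, this again forces $L(0+)=0$.

By concavity, $\hat L_\ell(p)\le2\hat L_\ell(a)$ for $p\le a\le\frac12$, and similarly near 1. So the convergence is uniform. Thus $L$ is an admissible solution of $TL=\gamma L$ with $L(\tfrac12)=\tfrac12$. It remains to prove uniqueness.

**Step 3. A minimum principle.** Let $L$ and $\tilde L$ be admissible solutions. After decreasing $\theta$ slightly and adjusting $\beta$ and $J$, we may assume that $W/L\to\infty$ at $1$, and for type I also at $0$. For each $p$ let $\mu_p$ attain $TL(p)$, and define the probability measure
$$\Pi_p(dz)=\frac{L(z)\,\mu_p(dz)}{\gamma L(p)}$$
on $(0,1)$. Call a continuous $r:(0,1)\to[0,\infty)$ *superharmonic* if $\int r\,d\Pi_p\le r(p)$ for all $p$. The ratio $\tilde L/L$ is superharmonic.

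We show that *a superharmonic function which attains its infimum over $J$ is constant.* Let $m=\min_Jr$ and $\varepsilon>0$. Suppose that $r_\varepsilon=r+\varepsilon W/L$ takes a value below $m$. Then it attains its global minimum at some $p\notin J$. But (3.5) gives $\int r_\varepsilon\,d\Pi_p<r_\varepsilon(p)$, a contradiction. Letting $\varepsilon\to0$, we obtain $r\ge m$ everywhere.

If $r(p)=m$, it follows that $r=m$ on the support of $\Pi_p$. This support contains a neighbourhood of $p$ by Auxiliary result 1. So the non-empty set $\{r=m\}$ is open and closed, and $r$ is constant.

For type I the core is compact. Hence $\tilde L/L$ is constant, and the proof is complete.

**Step 4. Uniqueness for type II.** Fix $\delta>0$, and let $b\le\frac14$ be so small that $L$ increases on $(0,b]$. For $p>b$, the probability $\mathbb P[\xi_i>b^-]$ is bounded below uniformly in $b$ and $p$. For $p\le\frac12$ this follows from Auxiliary result 3, and for $p>\frac12$ from $\mathbb E\xi_i=p$.

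Together with (3.2) and the first bound of Auxiliary result 3, this gives $\mu_p((b^-,b])\ge c_3\,\mu_p([0,b])$. Here $c_3\in(0,1)$ does not depend on $b$ or $p$. As $L$ increases on $(0,b]$, we obtain
$$\Pi_p\big((b^-,b]\big)\ge c_3\,\Pi_p\big((0,b]\big),\qquad p>b. \tag{4.3}$$

Let $r$ be superharmonic, and put $\rho=c_3\min_{[b^-,b]}r$. Define $\bar r=\rho$ on $(0,b]$ and $\bar r=\min(r,\rho)$ on $(b,1)$. This function is continuous, and $\int\bar r\,d\Pi_p\le\rho$ for all $p$. For $p>b$, (4.3) also gives $\int\bar r\,d\Pi_p\le\int r\,d\Pi_p\le r(p)$. So $\bar r$ is superharmonic. It attains its infimum over $J$, and is therefore constant by Step 3. We have shown that
$$\inf_{(b,1)}r\ \ge\ c_3\min_{[b^-,b]}r. \tag{4.4}$$

Now let $r=\tilde L/L$, and apply (4.4) to $r-\inf r$. The left side tends to zero as $b\to0$, so $\min_{[b^-,b]}r\to\inf r$. By (3.1), $r(b)\le e^{2\delta}\min_{[b^-,b]}r$. Since $\delta$ is arbitrary, $r(0+)=\inf r$.

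Exchanging $L$ and $\tilde L$ shows that $1/r$ also tends to its infimum at $0$. Hence $\inf r=\sup r$, and $r$ is constant. $\square$

## 5 The space of copula-stable distributions

### 5.1 The distribution $G_C$

We apply Theorem 4.1 to $L_0=\Lambda$, which corresponds to a fair coin. It yields a solution $L_*$ of $TL_*=\gamma_CL_*$. Let $G_C$ be the corresponding distribution, and put $\lambda_C=d\gamma_C<d$. By Proposition 3.1, $G_C$ is a standard $C$-stable distribution with factor $\lambda_C$.

**Auxiliary result 7.** *We have $\lambda_C>\sqrt d$. In other words, $\theta=\frac12$ is admissible.*

*Proof.* Let $X_i=Q_{G_C}(V_i)$. By (P), the variables $X_1+\dots+X_{j-1}$ and $X_j$ are positively quadrant dependent. The identity
$$\mathbb E(x-A-B)_+=\int\mathbb P[A\le y,\,B\le x-y]\,dy$$
shows that their sum dominates, in convex order, the sum of independent copies of the two. Hence $\lambda_CX_1$ dominates a sum of $d$ independent copies $X_i'$ of $X_1$. Iterating, we get
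$$\mathbb E\,|X_1'+\dots+X'_{d^\ell}|\le\lambda_C^\ell\,\mathbb E|X_1| .$$

Suppose that $\lambda_C\le\sqrt d$. By the Marcinkiewicz–Zygmund inequality, $\mathbb E\big(d^{-\ell}\sum_{i\le d^\ell}X_i'^2\big)^{1/2}$ is then bounded. The law of large numbers and Fatou's lemma give $\operatorname{Var}X_1<\infty$.

By (P), $\mathbb P[V_i\le t,V_j\le u]>tu$ for $i\ne j$ and $t,u\in(0,1)$. Hoeffding's covariance formula gives $\operatorname{Cov}(X_i,X_j)>0$. So $\lambda_C^2\operatorname{Var}X_1>d\operatorname{Var}X_1$, a contradiction. $\square$

### 5.2 Copulas without tail dependence

*Proof (Theorem 2.3).* Finite variance and the Cauchy–Schwarz inequality give $L_F\le K\Lambda^{1/2}$, so $L_F$ is admissible. Choose an admissible $\theta<\frac12$, and put $W=W_\theta$. Since the core is compact, (3.5) gives $TW\le\beta W+KL_*$ everywhere. By iteration,
$$\gamma_C^{-m}\,T^mW\le W+\frac K{\gamma_C-\beta}L_*\qquad\text{for all }m. \tag{5.1}$$
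Together with (3.4), this shows that $L_\ell(\tfrac12)^{1/\ell}\to\gamma_C$. By Theorem 4.1, $\hat L_\ell\to L_*$ uniformly, which means $Z_\ell\to G_C$.

By Auxiliary result 6, $\hat L_\ell$ and $L_*$ are bounded by $K\Lambda^{1/2}$. Hence $|\hat L_\ell-L_*|\le\varepsilon_\ell W$ with $\varepsilon_\ell\to0$. We apply $\gamma_C^{-m}T^m$ to the inequalities $\hat L_\ell\le L_*+\varepsilon_\ell W$ and $L_*\le\hat L_\ell+\varepsilon_\ell W$, and evaluate at $\frac12$. By (5.1),
$$\sup_m\Big|\frac{s_{\ell+m}}{\lambda_C^m\,s_\ell}-1\Big|\le K\varepsilon_\ell .$$
So $\log(\lambda_C^{-\ell}s_\ell)$ is a Cauchy sequence.

Auxiliary result 6 with $L_0=\Lambda$ gives $L_*\le K_\theta\Lambda^\theta$ for every $\theta<1$. By concavity, $|Q_{G_C}|\le L_*/\Lambda\le K_\theta\Lambda^{\theta-1}$. Hence all moments of $G_C$ are finite.

Finally, let the copula density be at most $K$. Then $\mathbb Ee^{z\lambda_CX}\le K(\mathbb Ee^{zX})^d$ for $X\sim G_C$ and all $z$. For normal $X$ this would force $\lambda_C^2\le d$, contradicting Auxiliary result 7. $\square$

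**Remark 5.1.** Let $d=2$, let $C$ be of type I, and let $F$ have a moment of order greater than 2. Then Auxiliary result 6 applies with some $\theta>\frac12$, and dominated convergence gives $\operatorname{Var}S_{\ell+1}/\operatorname{Var}S_\ell\to\lambda_C^2$. So the correlation between the two children of the root tends to $\lambda_C^2/2-1$. The constant node correlation assumed in [7, Section 5.2.2] therefore arises by itself in the limit.

### 5.3 Copulas with tail dependence

Let $C$ be of type II, and recall the function $g$ from Auxiliary result 4. We will use that $F$ has tail index $\alpha$ if and only if $L_F(p)=p^{\theta+o(1)}$ as $p\to0$. Both statements are equivalent to $L_F'(p)=p^{\theta-1+o(1)}$. To pass from $L_F$ to its derivative, use the concavity bounds $L_F'(p)\le L_F(p)/p$ and $L_F'(p^{1+\varepsilon})\ge(L_F(p)-L_F(p^{1+\varepsilon}))/p$, valid for small $p$.

**Auxiliary result 8.** *The function $g$ is convex, and $d^{-\theta}\le g(\theta)\le1$. It is not equal to a constant $\gamma<1$ on any interval.*

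*Proof.* The ratio $Tw_\theta(p)/p^\theta=\sup_\mu\int(x/p)^\theta\mu(dx)$ is convex in $\theta$. The bounds follow from (3.3) and $Tw_\theta\le w_\theta$.

Suppose $g=\gamma$ on $[\theta',\theta'']$, where $\theta'<\theta''$. Let $\theta$ be the midpoint, and let $\mu_p$ attain $Tw_\theta(p)$. Expanding the square shows that
$$\int\big((x/p)^{\theta'/2}-(x/p)^{\theta''/2}\big)^2\mu_p(dx)\to0\qquad\text{as }p\to0 .$$
So every weak limit of the distributions of $x/p$ lives on $\{0,1\}$. By Auxiliary result 2 it has mean one, and is therefore the point mass at 1. Hence $\gamma=1$. $\square$

**Auxiliary result 9.** *Let $L\in\mathcal K_0$ be non-zero, with $TL=\gamma L$ and $\gamma<1$. Then $L(p)=p^{\theta+o(1)}$ as $p\to0$, for some $\theta\in(0,1)$ with $g(\theta)=\gamma$.*

*Proof.* By (3.3), $L(p/d)\le\gamma L(p)/(1-p)$, and $L(p/\tau)\le\gamma L(p)/\tau$ for $p\le\tau$. Iterating these inequalities and interpolating by concavity, we find $\varepsilon_0>0$ such that, for $p\le\frac12$,
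$$\frac{L(zp)}{L(p)}\le K\max\{z^{\varepsilon_0},z^{1-\varepsilon_0}\},\qquad 0\le z\le1/p. \tag{5.2}$$
The limit points of $\log L(p)/\log p$ as $p\to0$ therefore form an interval contained in $[\varepsilon_0,1-\varepsilon_0]$. By Auxiliary result 8 it suffices to show that $g(\theta)=\gamma$ for each such limit point $\theta$. We use a version of the Pólya peak argument [8].

The function $h(x)=\log L(e^{-x})+\theta x$ is Lipschitz on $[1,\infty)$, and $h(x_n)/x_n\to0$ along some sequence $x_n\to\infty$. We claim that for all $\varepsilon,A>0$ there are arbitrarily large $x$ with $h\ge h(x)-\varepsilon$ on $[x-A,x+A]$.

Otherwise there is an $x_0$ such that from every $x\ge x_0$ one can move by at most $A$ and lower $h$ by $\varepsilon$. Repeat this move as long as possible.

- If some path stays in $[x_0,\infty)$ for ever, it is unbounded. Then $h(x)\le K-\varepsilon x/A$ for all large $x$.
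- If every path falls below $x_0$, then $h(x)\ge\varepsilon x/A-K$ for all large $x$.

Both alternatives contradict $h(x_n)/x_n\to0$, which proves the claim.

Hence there are $p_n\to0$ with $L(zp_n)/L(p_n)\ge z^\theta-o(1)$, locally uniformly in $z\in(0,\infty)$. For $z\notin[1/A,A]$, both $L(zp_n)/L(p_n)$ and $z^\theta$ are at most $KA^{-\varepsilon_0}(1+z)$ by (5.2). Under every $\mu\in\mathcal M_{p_n}$ the variable $z=x/p_n$ has mean one. It follows that
$$\gamma=\frac{TL(p_n)}{L(p_n)}\ge g(\theta)-o(1).$$
The same argument applied to $-h$ gives $\gamma\le g(\theta)$. $\square$

*Proof (Theorem 2.4).* By Auxiliary results 8 and 9, the equation $g(\theta)=\gamma_C$ has one or two solutions $\theta_C\le\theta_C^*$, and the exponent of $L_*$ at $0$ is one of them. This equation is the same as $q(\alpha)=\lambda_C^\alpha$. By convexity, $g$ decreases continuously and strictly from $1$ to $\gamma_C$ on $(0,\theta_C]$.

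The assumption $\mathbb E[X_-^2]<\infty$ gives $L_F\le K(1-p)^{1/2}$, so $L_F$ is admissible. By Theorem 4.1, convergence follows once we have found the growth rate of $L_\ell(\frac12)$.

**Step 1. Upper bound for the rate.** Let $\psi_\theta(p)=\min\{p^\theta,(1-p)^{1/2}\}$. Since $\psi_\theta\le w_\theta\le\psi_\theta+Kp$, we have $T\psi_\theta/\psi_\theta\to g(\theta)$ at $0$. Near $1$ we have $T\psi_\theta\le\beta\psi_\theta$ with $\beta<\gamma_C$.

For any $\gamma>\max\{g(\theta),\gamma_C\}$ it follows that $T\psi_\theta\le\gamma\psi_\theta+KL_*$ everywhere. For large $K'$ we therefore have
$$T\Gamma\le\gamma\Gamma,\qquad\text{where }\ \Gamma=\psi_\theta+K'L_*. \tag{5.3}$$
So $L_F\le K\psi_\theta$ implies $\limsup L_\ell(\tfrac12)^{1/\ell}\le\max\{g(\theta),\gamma_C\}$.

In part 1, Hölder's inequality gives $L_F\le K_\theta\psi_\theta$ for every $\theta<\theta_C$. In view of (3.4), the rate is $\gamma_C$, which proves part 1. In part 2 we have $L_F(p)=p^{\theta+o(1)}$ with $\theta<\theta_C$. Letting the exponent increase to $\theta$, we see that the upper rate is at most $g(\theta)$.

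**Step 2. Lower bound for the rate.** In the situation of part 2, choose
$$\theta<\theta'<\theta''<\theta_C\qquad\text{and}\qquad g(\theta'')<\gamma''<\gamma'<g(\theta').$$
Let $\psi=\psi_{\theta'}$, and take $\Gamma$ from (5.3) for the pair $(\theta'',\gamma'')$. Near $0$ we have $T\psi\ge\gamma'\psi$ and $\psi\le L_0$. Away from $0$ we have $\psi\le K\Gamma$. After multiplying $\Gamma$ by a large constant we therefore have
$$T\psi\ge\gamma'\psi-(\gamma'-\gamma'')\Gamma,\qquad\psi\le L_0+\Gamma .$$
If $\psi\le(\gamma')^{-\ell}L_\ell+\Gamma$, then
$$\gamma'\psi-(\gamma'-\gamma'')\Gamma\le T\psi\le(\gamma')^{-\ell}L_{\ell+1}+\gamma''\Gamma ,$$
which is the same inequality for $\ell+1$. So it holds for all $\ell$.

The exponent of $L_*$ is at least $\theta_C$, and hence $\psi>\Gamma$ near $0$. It follows that $L_\ell(\tfrac12)\ge c(\gamma')^\ell$. Since $\gamma'$ can be taken arbitrarily close to $g(\theta)$, the rate is $g(\theta)$.

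By Theorem 4.1, $Z_\ell$ converges to a standard $C$-stable distribution with factor $d\,g(\theta)=q(\alpha)^{1/\alpha}$, which depends only on $C$ and $\alpha$. This defines $G_{C,\alpha}$ and proves part 2.

**Step 3. The tails.** Each of our limits is obtained from a marginal which is bounded below. Auxiliary result 6 then bounds its function $L$ by $K_\theta(1-p)^\theta$ for all $\theta<1$. So the negative part has all moments.

By Auxiliary result 9, $G_{C,\alpha}$ has some tail index $\alpha'>1$. Take $F=G_{C,\alpha}$, for which $s_{\ell+1}/s_\ell=q(\alpha)^{1/\alpha}>\lambda_C$. Part 1 excludes $\alpha'\ge\alpha_C$. Part 2 and the strict monotonicity of $g$ then give $\alpha'=\alpha$.

For $G_C$ there is nothing left to prove if $\theta_C=\theta_C^*$. Otherwise take $\theta$ strictly between these two numbers. Then $g(\theta)<\gamma_C$, so $\psi_\theta$ satisfies (3.5) with a compact interval $J$. Auxiliary result 6 gives $L_*\le K\psi_\theta$, so the exponent of $L_*$ is $\theta_C^*$. This proves part 3.

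**Step 4. There are no further solutions.** Let $G$ be standard and $C$-stable, with square integrable negative part. Then $L_G$ is admissible and $TL_G=\gamma L_G$, where $\gamma_C\le\gamma\le1$ by (3.4) and Proposition 3.1.

If $\gamma=1$, equality in Jensen's inequality and Auxiliary result 1 make $L_G$ affine near every point. Then $L_G=0$, which is excluded. So $\gamma=g(\theta)$ for some $\theta\in(0,\theta_C]$. The uniqueness in Theorem 4.1 identifies $G$ with $G_C$ or with one of the $G_{C,\alpha}$. $\square$

## 6 Gaussian and Student trees

*Proof (Theorem 2.5).* Write $Y=\sqrt M\,N$, where $N\sim\mathcal N(0,R)$ is independent of $M$, and either $M=1$ or $\nu/M\sim\chi^2_\nu$. The variable $Y_0=\lambda^{-1}\sum_iY_i$ has the same distribution as $Y_1$. All norms are taken with respect to this distribution.

Represent the centred marginal as $f(Y_1)$ with $f$ non-decreasing. Let $Af$ be the non-decreasing function for which $Af(Y_0)$ has the distribution of $\lambda^{-1}\sum_if(Y_i)$. Then $A^\ell f$ represents $\lambda^{-\ell}(S_\ell-\mathbb ES_\ell)$. The map $A$ preserves centred functions and odd functions, and it is Lipschitz in $L^1$.

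**Step 1. We have $\|Af\|_2\le\|f\|_2$.** It suffices to show that $\mathbb E[f(Y_i)f(Y_j)]\le\rho\|f\|_2^2$, where $\rho=R_{ij}$ and $i\ne j$. Split $f=f_o+f_e$ into its odd and even parts. Given $M$, expand $f(\sqrt M\,\cdot)$ in orthonormal Hermite polynomials, with coefficients $b_m(M)$. Mehler's formula gives
$$\mathbb E[f(Y_i)f(Y_j)]=\sum_m\rho^m\,\mathbb E[b_m^2]\le\rho\|f_o\|_2^2+\rho^2\|f_e\|_2^2+(1-\rho^2)\,\mathbb E[b_0^2].$$
In the normal case and in the symmetric case $b_0=0$, and we are done. In the remaining case we show that
$$\mathbb E[b_0^2]\le\frac{\|f_e\|_2^2}{\nu-1}. \tag{6.1}$$
This suffices, because $\rho^2+(1-\rho^2)/(\nu-1)\le\rho$ for $\rho\ge1/(\nu-2)$.

Let $(Y',Y'')$ be an uncorrelated Student pair with $\nu$ degrees of freedom. Consider the self-adjoint operator $P\varphi(y)=\mathbb E[\varphi(Y'')\mid Y'=y]$. Then $\mathbb E[b_0^2]=\langle f_e,Pf_e\rangle$. The conditional Student distribution gives $(Y'')^2=(\nu+(Y')^2)\zeta$, where $\zeta$ is independent of $Y'$ and $\mathbb E\zeta=1/(\nu-1)$.

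So $P$ contracts Lipschitz constants with respect to $y^2$ by the factor $1/(\nu-1)$. Since $\nu>4$, every centred Lipschitz function $\varphi$ of $y^2$ satisfies $\|P^m\varphi\|_2=O((\nu-1)^{-m})$. By the spectral theorem, $\langle\varphi,P\varphi\rangle\le\|\varphi\|_2^2/(\nu-1)$. These functions are dense among the centred even functions, which proves (6.1).

**Step 2. A monotone quantity.** Let $I(f)=\mathbb E[Y_1f(Y_1)]>0$. The comonotone coupling maximises the covariance, and $\mathbb E[Y_j\mid Y_i]=R_{ij}Y_i$. Hence
$$I(Af)\ge\mathbb E\Big[Y_0\,\lambda^{-1}\sum_if(Y_i)\Big]=\lambda^{-2}\sum_{i,j}R_{ij}\,I(f)=I(f).$$
By Hoeffding's formula, equality implies $\sum_if(Y_i)=\lambda\,Af(Y_0)$ almost surely. Then $\sum_if(y_i)$ is almost everywhere a function of $\sum_iy_i$. Applying $\partial_1-\partial_2$ in the sense of distributions shows that $f'$ is constant. Thus equality holds only if $f$ is linear.

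**Step 3. Convergence.** By Steps 1 and 2, $I(A^\ell f)$ increases to a limit $I_\infty\in(0,\infty)$. The functions $A^\ell f$ are monotone and bounded in $L^2$. By Helly's theorem, every subsequence has a further subsequence which converges in $L^1$, and weakly in $L^2$, to a centred non-decreasing function $\varphi$.

Along this subsequence $A^{\ell+1}f\to A\varphi$ in the same sense. Hence $I(A\varphi)=I(\varphi)=I_\infty$. By Step 2, $\varphi(y)=\sigma y$ with $\sigma=I_\infty/\mathbb E[Y_1^2]$. This limit does not depend on the subsequence. $\square$

## 7 Conclusion

For copulas of types I and II, and marginals with enough moments, a deep symmetric tree forgets the shape of its marginal. The limit distribution and the asymptotic rate of diversification are properties of the copula. By Theorem 4.1, each additional level asymptotically multiplies the expected shortfall in excess of the mean, per individual risk, by $\lambda_C/d$. This factor is the same at every confidence level, and it is strictly worse than the factor $d^{-1/2}$ of independent risks.

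The results also bear on the design of the tree. Repeating a copula of type II creates a power tail in the limit even if none of the risks has one. The index of that tail is then set by the choice of the copula, and not by the claims data behind the marginals.

Several questions remain open. We have not treated negative dependence, inhomogeneous trees, or copulas with two dependent tails other than those of Theorem 2.5. We have no rate of convergence. Outside the Gaussian and Student cases we have no closed form for the factor, only the formula $\lambda_C=d\,\sup_ma_m^{1/m}$ from Auxiliary result 5.

## Appendix

We verify the assumptions of Section 2.2 for the families named there.

**Archimedean copulas.** Let $M>0$ be non-degenerate with Laplace transform $\phi$, and let $E_1,\dots,E_d$ be independent standard exponential variables, independent of $M$. The vector $(\phi(E_j/M))_j$ has the Archimedean copula with generator $\phi$ [11], and its density is positive. We show that this copula, and hence also its survival copula, satisfies (P).

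For a decreasing set $B\subset(0,\infty)^{d-1}$, let $h(m)=\mathbb P[E_{-i}\in mB]$. Differentiating the density gives
$$mh'(m)=-\sum_{j\ne i}\operatorname{Cov}\big(1_{mB}(E_{-i}),E_j\big).$$
In one dimension,
$$-\operatorname{Cov}(1_{\{E_j<a\}},E_j)=ae^{-a}\ge\operatorname{Var}1_{\{E_j<a\}}.$$
The Efron–Stein inequality therefore gives $mh'\ge h(1-h)$. Integrating, we obtain
$$h(m)-h(m')\ge(1-m'/m)\,h(m)\,(1-h(m'))\qquad\text{for }m>m'.$$

Given $E_i/M=s$, the variable $M$ has a distribution $\mathbb P_s$ with density proportional to $me^{-sm}$ with respect to its original one. Let $M,M'$ be independent with this distribution, and put $\pi(s)=\mathbb E_sh(M)$. Then
$$-\pi'(s)=\mathbb E_s\big[(h(M)-h(M'))(M-M')_+\big]\ge\mathbb E_s\Big[h(M)\,(1-h(M'))\,\frac{(M-M')_+^2}M\Big].$$
All three factors on the right are non-negative, increasing in $M$ and decreasing in $M'$. Harris' inequality gives
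$$-\pi'(s)\ge b(s)\,\pi(s)(1-\pi(s)),\qquad\text{where }\ b(s)=\mathbb E_s\big[(M-M')_+^2/M\big]>0 .$$
So the log-odds of $\pi$ decrease at least at the rate $b(s)$, whatever $B$ is. After the change of variable $t=\phi(s)$ or $t=1-\phi(s)$, this is (2.1).

*Frank and Ali–Mikhail–Haq.* Here $M$ is logarithmic or geometric on $\{1,2,\dots\}$. The copula density is at most $\mathbb E[M^d]/\mathbb P[M=1]^d$. So both tails are asymptotically independent, and these copulas are of type I.

*Survival Clayton.* Here $\phi(s)=(1+s)^{-1/\vartheta}$ and $t=\phi(s)$. The distribution of $(1+s)M$ under $\mathbb P_s$ does not depend on $s$. Hence $b(s)=b(0)/(1+s)$, and we can take $k(t)=\vartheta\,b(0)\log t$. For every non-empty index set $A$,
$$t^{-1}\,\mathbb P[V_i\le tx_i\text{ for all }i\in A]\to\Big(\sum_{i\in A}x_i^{-\vartheta}\Big)^{-1/\vartheta}.$$
In particular, the first limit in Definition 2.2 is $d^{-1/\vartheta}\in(0,1)$.

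*Gumbel and Joe.* Here $\phi(s)=\exp(-s^{1/\vartheta})$ or $\phi(s)=1-(1-e^{-s})^{1/\vartheta}$, and $t=1-\phi(s)$. In both cases $-\phi'(s)\sim s^{1/\vartheta-1}/\vartheta$ as $s\to0$. Under $\mathbb P_s$ the Laplace transform of $sM$ is
$$\frac{\phi'(s(1+z))}{\phi'(s)}\to(1+z)^{1/\vartheta-1},$$
so $sM$ converges to a non-degenerate gamma distribution. Hence $\liminf_{s\to0}s\,b(s)>0$. Since $d\log t/d\log s\to1/\vartheta$, we can take $k(t)=\kappa\log t$ near $0$. Moreover,
$$t^{-1}\,\mathbb P[V_i\le tx_i\text{ for some }i]\to\Big(\sum_ix_i^\vartheta\Big)^{1/\vartheta}.$$
By inclusion–exclusion, the first limit in Definition 2.2 is a positive multiple of $\int_0^\infty(1-e^{-m})^dm^{-1-1/\vartheta}\,dm$. It is at most the bivariate coefficient $2-2^{1/\vartheta}<1$.

For the last three families, (L) is the well-known vanishing of the bivariate lower tail coefficient. The displayed tail limits show that $(V_i^{-1/\alpha})_i$ is multivariate regularly varying. For such a vector, the ratio of the tail of the sum to the marginal tail converges [3], so $q(\alpha)$ exists. These three families are therefore of type II.

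**Gaussian copulas.** Let $V_i=\Phi(Y_i)$, where $\Phi$ is the standard normal distribution function and $Y$ is normal with a positive definite correlation matrix with positive entries. Given $Y_i=y$, we have $Y_{-i}=y\rho+AN$. Here $\rho$ has positive entries, $A$ is a fixed matrix and $N$ is standard normal.

For a decreasing set $B$ and $y<y'$, the set $\{n:y\rho+An\in B\}$ contains the $c(y'-y)$-neighbourhood of $\{n:y'\rho+An\in B\}$, with $c$ independent of $B$. By the Gaussian isoperimetric inequality, $\Phi^{-1}(\pi)$ drops by at least $c(y'-y)$ between $y$ and $y'$. The derivative of $\operatorname{logit}\circ\,\Phi$ is bounded away from zero, so (P) holds with $k$ a multiple of $\Phi^{-1}$. Both tails are asymptotically independent, and the copula is of type I.
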